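\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Env}{\mathcal{H}}
\newcommand{\Ov}{\mathcal{O}}
\newcommand{\nb}[1]{\mathcal{N}_{#1}}
\newcommand{\Q}[2]{\mathcal{Q}_{#1}^{(#2)}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}

\title{Defensible Networks:\\ Logarithmic Resource Ratios in the dDAB Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
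\maketitle

\begin{abstract}
In the dynamic Defender-Attacker Blotto (dDAB) game, the critical resource ratio (CRR) of a graph is the least force ratio with which a defender can hold off an equally fast attacker forever.
We ask how small this ratio can be on a large, well-connected network in which every node must be guarded.
We prove that if a strongly connected directed graph has CRR less than $a+1$, for an integer $a$, then at most $\binom{r+a}{a}$ nodes lie within $r$ hops of any node.
This determines, within a factor of $13$, the least CRR of a graph with at least $N$ nodes and diameter at most $D$.
In particular, logarithmic diameter forces a CRR of $\Omega(\log N)$.
We then show that undirected graphs of bounded degree, on which resources may wait, meet or nearly meet this bound.
A cubic graph of logarithmic diameter can be defended by $3\log_2N$ robots.
For every $\varepsilon>0$ there are expanders of degree $O(1+1/\varepsilon)$ that $O((\log N)^{1+\varepsilon})$ robots can defend, and there are near-Ramanujan graphs of every degree $\Delta\ge3$ that polylogarithmically many robots can defend.
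Expanders of logarithmic girth, in contrast, require $N^{\Omega(1)}$.
Finally, every connected undirected environment of polynomial growth, such as a grid map with arbitrary obstacles, acquires a polylogarithmic CRR after the addition of $O(N/\log N)$ nodes and long-range edges.
\end{abstract}

\section{Introduction}

A team of robots that protects a network must be able to meet an intruder wherever it goes next.
Guan, Shishika, Marden, Dorothy, Tsiotras and Kumar~\cite{guan} modeled this task as the dynamic Defender-Attacker Blotto (dDAB) game.
Both players move their resources one hop per round, and the defender loses as soon as it is outnumbered on a key node.
The cost of defense is the \emph{critical resource ratio} (CRR), the amount of defender resource needed per unit of attacker resource.

The analysis in~\cite{guan} characterizes the CRR of a given graph by a recursion on safe sets.
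It leaves open how the answer depends on the shape of the graph, and its examples show that a single edge can change the answer considerably.
When all nodes are key nodes and waiting is allowed, the general bounds of~\cite{guan} place the CRR between the maximum out-degree and the number $N$ of nodes.
On a graph of bounded degree, this is the whole range from a constant to $N$.

In this work, we take the view of the network designer.
A useful network has few links per node, short routes, and no bottlenecks.
All three goals are met by expanders, but expansion seems to favor the attacker.
The number of places it can reach grows exponentially with time, and a robot that guesses wrongly at a junction cannot overtake an attacker that follows a shortest path.
On expanders of logarithmic girth, this indeed forces a CRR polynomial in $N$.
We show that the unavoidable cost of good connectivity is exponentially smaller.

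\subsection{Related Work}

\paragraph*{Dynamic Blotto games:}
The dDAB game was introduced in~\cite{shishika}, where ring graphs are solved.
We use two results of~\cite{guan}: the description of the CRR by safe sets, and the fact that the attacker gains nothing by splitting.
Path defense under limited sensing is studied in~\cite{chen}.
In these works the graph is not the defender's to choose.

\paragraph*{Pursuit on graphs:}
Clarke, Dyer and Kellough~\cite{clarke} study a closely related game in which indivisible bodyguards must eventually surround an evader forever.
They solve it on trees and give bounds for products and retracts.
Our strategy on product graphs guards one coordinate at a time, as theirs does.
Following a translate of the evader, and obtaining lower bounds from girth, are ideas from Cops and Robber; see Frankl~\cite{frankl1,frankl2}.
Divisible guards also appear in the spy game~\cite{cohen}.

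\paragraph*{Curvature and volume growth:}
If a regular graph attains the degree lower bound on the CRR, then the neighborhoods of adjacent nodes can be matched in one hop.
Such a graph has nonnegative Ollivier--Ricci curvature.
Salez~\cite{salez} proved that bounded-degree expanders cannot have nonnegative curvature, and polynomial volume growth under this condition was established recently~\cite{growth1,growth2}.
Our volume bound is a counterpart for an arbitrary force ratio, where the defender may use memory and keep resources far from the attacker.
For abelian Cayley digraphs it reduces to the classical count of commutative words~\cite{wong}.

\paragraph*{Network constructions:}
The graphs that we defend come from known constructions.
They are the cube-connected cycles~\cite{preparata}, replacement products built from linear codes~\cite{rvw,alw}, and the abelian lifts of Jeronimo, Mittal, O'Donnell, Paredes and Tulsiani~\cite{jmopt}.
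Our contribution is the strategies on these graphs.

\subsection{Contributions}

All nodes are key nodes throughout.
Our lower bounds hold for divisible resources.
Our strategies use indivisible robots and require no computation of safe sets.
Items 2--4 below concern undirected graphs with self-loops.

\begin{enumerate}
\item
\emph{A volume bound for every graph.}
If the integer part of the CRR is $a$, then every ball of radius $r$ has at most $\binom{r+a}{a}$ nodes (Theorem~\ref{thm:volume}).
When the degree is unrestricted, this gives the best CRR for every size and diameter up to a factor of $13$ (Theorem~\ref{thm:tradeoff}).

\item
\emph{Defensible expanders.}
The least CRR of a bounded-degree graph of logarithmic diameter has order $\log N$.
Among bounded-degree expander families, the infimum of the achievable exponents of $\log N$ is exactly one (Theorem~\ref{thm:main} and Corollary~\ref{cor:exponent}).

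\item
\emph{Nearly optimal expansion.}
Near-Ramanujan graphs of every degree $\Delta\ge3$ can have polylogarithmic CRR (Theorem~\ref{thm:ramanujan}).

\item
\emph{Repair of a given environment.}
For $L$ at least a constant times $\log N$, adding $O(N/L)$ nodes and edges to a connected graph bounds its CRR by the largest volume of a ball of radius $10L$, times a polylogarithmic factor (Theorem~\ref{thm:repair}).
On comb graphs this is optimal up to a polylogarithmic factor.
\end{enumerate}

We do not determine whether a bounded-degree expander can have CRR exactly of order $\log N$.

\section{Problem Formulation}

The environment is a strongly connected directed graph $\G$ with $N\ge2$ nodes.
We write $\nb{i}$ for the set of out-neighbors of node $i$, and $\dist(i,j)$ for the length of a shortest path from $i$ to $j$.
The ball of radius $r$ about $i$ is $B_r(i)=\{j:\dist(i,j)\le r\}$.

\subsection{Dynamics and Safe Sets}

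An allocation is a vector $\x\in\mathbb{R}^N_{\ge0}$.
An action is a column-stochastic matrix $K$ with $[K]_{ji}>0$ only if $j\in\nb{i}$, and it sends $\x$ to $K\x$.
The attacker chooses its initial allocation first, and the defender second.
The players then act alternately, starting with the attacker.
The attacker wins if, after one of its actions, it has more resource than the defender on some node.

We normalize the attacker's total resource to one.
The safe sets, or Q-sets, are
\begin{align*}
\Q{0}{i}&=\{\x\ge0:\ [\x]_j\ge1\text{ for all }j\in\nb{i}\},\\
\Q{k}{i}&=\{\x\in\Q{0}{i}:\ \text{for each }j\in\nb{i}\text{ some action }K\text{ gives }K\x\in\Q{k-1}{j}\}.
\end{align*}
They decrease with $k$.
By~\cite[Sections 4 and 5]{guan}, the CRR for horizon $T$, against attackers that may split arbitrarily, is
\[
\alpha_T=\max_i\ \min_{\x\in\Q{T}{i}}\ones^\top\x .
\]
The CRR for indefinite defense is $\alpha_\infty=\sup_T\alpha_T$.
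When no horizon is mentioned, we mean $\alpha_\infty$.

\subsection{Robots and Graph Conventions}

An attacker that does not split follows a walk $y_0,y_1,\dots$, with $y_{t+1}\in\nb{y_t}$.
We index time so that the position of a robot at time $t$ may depend on $y_0,\dots,y_t$.
A team \emph{covers} a set of nodes if it has a robot on each of them.
Let $\kappa(\G)$ be the least number of robots that can cover $\nb{y_t}$ at every time $t\ge0$, against every walk.
The allocations of such a team lie in the Q-sets, so
\[
\alpha_\infty(\G)\le\kappa(\G).
\]

\begin{remark}\label{rem:warm}
It suffices to give a strategy that covers $\nb{y_t}$ from some fixed time $t_0$ on.
The defender can simulate $t_0$ rounds against an attacker that waits on $y_0$, and take the result as its initial allocation.
We use this only on graphs with self-loops.
\end{remark}

From now on, an \emph{undirected} graph has symmetric edges and a self-loop at every node, so that $i\in\nb{i}$.
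Self-loops are ignored in degrees, girth and eigenvalues.
We write $\gap(\G)$ for the second smallest eigenvalue of the unnormalized Laplacian.
An \emph{expander family} is an infinite family of undirected graphs with bounded degree and with gap bounded away from zero.
A graph of maximum degree $\Delta$ has diameter $O(\sqrt{\Delta/\gap(\G)}\,\log N)$~\cite{alonmilman}, so expanders have logarithmic diameter.

\subsection{Two Simple Examples}\label{sec:examples}

Consider first an undirected Cayley graph of an abelian group, with symmetric generating set $S\not\ni0$.
For each $s\in S\cup\{0\}$, keep a robot on $y_t+s$.
Every robot copies the attacker's move, and so $\alpha_\infty=\kappa=|S|+1$.
At bounded degree, however, these graphs have diameter polynomial in $N$.

Graphs without short cycles lie at the other extreme.

\begin{proposition}\label{prop:girth}
A $\Delta$-regular undirected graph of girth at least $4T+3$ has $\alpha_T\ge\Delta(\Delta-1)^T$.
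\end{proposition}

\begin{proof}
Take a breadth-first tree from any root.
By the girth condition, a node of depth at most $2T$ is adjacent only to its parent and its children.
For $0\le t\le T$ and a node $y$ of depth $T-t$, let $U_y$ be the set of its proper descendants of depth at most $T+t+1$.
We claim that every $\x\in\Q{t}{y}$ has at least one unit on $U_y$ for each descendant of $y$ of depth $T+1$.

For $t=0$ this follows from the definition of $\Q{0}{y}$.
For $t\ge1$, the defender must be able to supply $U_{y'}$ in one step, for each child $y'$ of $y$.
The nodes from which $U_{y'}$ can be reached in one step lie in $U_y$ and in the subtree of $y'$.
These sets are disjoint for different children, so the claim follows by induction.
The case $t=T$ is the proposition.
\end{proof}

Thus the Ramanujan graphs of Lubotzky, Phillips and Sarnak~\cite{lps}, which have logarithmic girth, have CRR $N^{\Omega(1)}$.

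\subsection{Research Problems}

\begin{problem}\label{pb:one}
What is the least CRR of a graph with a given size and diameter?
How much does it increase if the graph must have bounded degree, or be an expander?
\end{problem}

\begin{problem}\label{pb:two}
How far can the CRR of a given environment be reduced by adding a few edges?
\end{problem}

\section{The Volume Bound}\label{sec:volume}

This section proves a lower bound on the CRR of every graph, and uses it to answer the first part of Problem~\ref{pb:one}.

\subsection{Counting the Attacker's Destinations}

\begin{theorem}[Volume Bound]\label{thm:volume}
Let $\G$ be a strongly connected directed graph, with or without self-loops, in which all nodes are key nodes.
Let $R\ge0$ be an integer and $a=\lfloor\alpha_R\rfloor$.
Then every node $i$ satisfies
\[
|B_R(i)|\le\binom{R+a}{a}.
\]
\end{theorem}

Suppose that the attacker follows a shortest path to a destination $z$.
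Defender resource that is no closer to $z$ than the attacker never gets ahead of it.
Hence, whenever we learn that a neighbor of the attacker does not lead toward $z$, we may discard the unit that guards this neighbor.
Only $a$ units are available, and $z$ is determined by the times at which they are discarded.
The next lemma makes this precise, with the vector $\w$ recording the discarded resource.

For $\w\ge0$, define
\[
Z(i,r,\w)=\{z:\ \dist(i,z)=r,\ \text{and}\ \dist(u,z)\ge r\text{ whenever }[\w]_u>0\}.
\]
Let $s(r,c)$ be the number of $c$-tuples of nonnegative integers with sum $r$.
Then $s(0,c)=1$, and $s(r,c)=s(r-1,c)+s(r,c-1)$ for $r,c\ge1$.

\begin{lemma}\label{lem:count}
If $\x\in\Q{r}{i}$, $0\le\w\le\x$ and $c=\lfloor\ones^\top(\x-\w)\rfloor$, then $|Z(i,r,\w)|\le s(r,c)$.
\end{lemma}

\begin{proof}
We use induction on $r+c$, and write $Z=Z(i,r,\w)$.
The claim is clear if $r=0$ or $Z$ is empty.
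Otherwise choose $z_0\in Z$ and $j\in\nb{i}$ with $\dist(j,z_0)=r-1$.
Then $[\w]_j=0$ by the definition of $Z$, while $[\x]_j\ge1$.
Hence $c\ge1$ and $\w+\e_j\le\x$.

Every $z\in Z$ has $\dist(j,z)\ge r-1$, which leaves two cases.

\emph{Case 1: $\dist(j,z)\ge r$.}
Then $z\in Z(i,r,\w+\e_j)$.
By induction there are at most $s(r,c-1)$ such nodes.

\emph{Case 2: $\dist(j,z)=r-1$.}
Fix an action $K$ with $K\x\in\Q{r-1}{j}$.
We have $0\le K\w\le K\x$ and $\ones^\top(K\x-K\w)=\ones^\top(\x-\w)$.
Each node in the support of $K\w$ is an out-neighbor of a node in the support of $\w$, so its distance to $z$ is at least $r-1$.
Thus $z\in Z(j,r-1,K\w)$.
By induction there are at most $s(r-1,c)$ such nodes.

Adding the two bounds completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
Choose $\x\in\Q{R}{i}$ with $\ones^\top\x\le\alpha_R$.
Then $\x\in\Q{r}{i}$ for every $r\le R$.
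Lemma~\ref{lem:count} with $\w=0$ shows that at most $s(r,a)$ nodes are at distance $r$ from $i$.
Finally, $\sum_{r=0}^Rs(r,a)=\binom{R+a}{a}$.
\end{proof}

\begin{remark}
Equality holds on the directed torus $\Z_q^a$, with edges $y\to y+\e_1,\dots,y\to y+\e_a$, whenever $q>\max\{R,1\}$.
Its CRR is $a$, by the strategy of Section~\ref{sec:examples}.
\end{remark}

\begin{corollary}\label{cor:log}
For every $C>0$ there is $c>0$ such that every graph of diameter at most $C\log N$ has $\alpha_\infty\ge c\log N$.
In particular, every expander family has $\alpha_\infty=\Omega(\log N)$.
\end{corollary}

\begin{proof}
Let $D$ be the diameter, and write $a=\lfloor\alpha_D\rfloor=\theta\log N$, with natural logarithms.
From $N\le\binom{D+a}{a}\le(e(1+D/a))^a$ we get $1\le\theta\log(e(1+C/\theta))$.
The right side tends to zero with $\theta$.
\end{proof}

\subsection{The Best Ratio for a Given Size and Diameter}

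\begin{theorem}\label{thm:tradeoff}
For integers $N\ge2$ and $D\ge1$, let $a$ be the least integer with $\binom{D+a}{a}\ge N$.
Every graph with at least $N$ nodes and diameter at most $D$ has $\alpha_\infty\ge a$.
Some undirected graph with these properties has $\kappa\le13a$.
\end{theorem}

\begin{proof}
The first claim is Theorem~\ref{thm:volume}.
For the second, by Section~\ref{sec:examples} it suffices to find a suitable abelian Cayley graph of degree at most $12a$.

If $a\ge D$, then $N\le(2ea/D)^D$.
Take the Cartesian product of $D$ complete graphs on $q=\lceil2ea/D\rceil$ nodes.
It has $q^D\ge N$ nodes, diameter $D$, and degree $D(q-1)\le2ea$.

If $a<D$, then $N\le(2eD/a)^a$.
Let $q=12\lfloor D/a\rfloor+1\ge6D/a$.
The Cayley graph of $\Z_q$ with generators $\pm1,\dots,\pm6$ has diameter $\lfloor D/a\rfloor$.
The Cartesian product of $a$ copies has $q^a\ge N$ nodes, diameter at most $D$, and degree $12a$.
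\end{proof}

The volume bound also identifies the environments that can be completed to a network of bounded CRR.
A family of undirected graphs has \emph{polynomial growth} if, for some fixed $\rho$, all its balls of radius $r\ge2$ have at most $r^\rho$ nodes.

\begin{corollary}
The members of a family of undirected graphs are subgraphs of graphs with uniformly bounded CRR if and only if the family has polynomial growth.
\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{thm:volume}, since $\binom{r+a}{a}\le r^{2a}$ for $r\ge2$ and balls only shrink in a subgraph.
For sufficiency, Krauthgamer and Lee~\cite{kl} proved that a graph with growth exponent $\rho$ is a subgraph of the Cayley graph of $\Z^d$ with generators $\{-1,0,1\}^d$, where $d$ depends only on $\rho$.
A finite subgraph of this graph also embeds in the corresponding Cayley graph of $\Z_q^d$ for large $q$, which has CRR $3^d$.
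\end{proof}

\section{Defensible Expanders}\label{sec:expanders}

At logarithmic diameter, the graphs of Theorem~\ref{thm:tradeoff} have logarithmic degree.
Our main result is that the degree can be made constant at little or no cost.

\begin{theorem}[Defensible Expanders]\label{thm:main}
There is an absolute constant $\gamma>0$ with the following property.
Fix an integer $k\ge1$.
Undirected graphs on $N$ nodes of each of the following kinds exist for infinitely many $N$.
\begin{enumerate}
\item[(a)] $3$-regular graphs with diameter at most $3\log_2N$ and $\kappa\le3\log_2N$.
\item[(b)] $(2k+1)$-regular graphs with diameter $O(\log N)$, gap $\Omega((\log N)^{-2/k})$, and $\kappa=O(k\log N)$.
\item[(c)] $(3k+1)$-regular graphs with gap at least $\gamma$ and
\[
\kappa=O\big((\log N)^{1+1/k}\log\log N\big).
\]
\end{enumerate}
\end{theorem}

Together with Corollary~\ref{cor:log}, this gives the following.

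\begin{corollary}\label{cor:exponent}
The graphs in (a) and (b) have $\alpha_\infty=\Theta(\log N)$.
The infimum of the numbers $\theta$ for which some expander family has $\alpha_\infty=O((\log N)^\theta)$ is equal to one.
\end{corollary}

We describe the graphs and the strategy first, and prove Theorem~\ref{thm:main} at the end of the section.

\subsection{Switch Graphs and Launches}

\begin{definition}[Switch Graph]
Let $\X$ be a connected undirected graph on $n$ nodes, and assign a nonzero vector $\sigma_u\in\F_2^m$ to each node $u$.
Assume that these vectors span $\F_2^m$.
The switch graph $\X[\sigma]$ has the nodes $(u,g)$, with $u\in\X$ and $g\in\F_2^m$.
The node $(u,g)$ is adjacent to $(u',g)$ for each neighbor $u'$ of $u$, and to $(u,g+\sigma_u)$.
A move along this last edge is a \emph{switch}.
\end{definition}

Thus $\X[\sigma]$ consists of $2^m$ copies of $\X$, and each node has one edge to another copy.
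Its diameter is at most $4n$: tour $\X$ in at most $2n$ steps, switch at most once at each node, and walk to the destination.
For $y=(u,g)$ and $h\in\F_2^m$, we write $y+h=(u,g+h)$.
Each translation $y\mapsto y+h$ is an automorphism.

When the attacker enters a new copy of $\X$, we will have a group of robots waiting on the entry node, with one move in hand.
That group must defend the copy for as long as the attacker stays in it.

\begin{definition}[Launch]
For integers $M,\ell\ge1$, an $(M,\ell)$-launch on $\X$ is a strategy for $M$ robots with the following property.
For every attacker walk $u_0,u_1,\dots$, the robots start on $u_0$ at time $-1$.
At each time $t\ge0$ they cover $\nb{u_t}$, and all are within distance $\ell$ of $u_t$.
\end{definition}

\begin{lemma}\label{lem:launch}
An abelian Cayley graph of degree $\Delta$ has a $(\Delta+1,1)$-launch.
If $\X_0$ has $n_0$ nodes and diameter $\ell\ge1$, then the Cartesian product of $k$ copies of $\X_0$ has a $(kn_0,\ell)$-launch.
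\end{lemma}

\begin{proof}
The first claim is the strategy of Section~\ref{sec:examples}.

For the second, use one robot for each pair $(i,v)$, where $1\le i\le k$ and $v\in\X_0$.
This robot copies every attacker move in a coordinate other than $i$.
At time $0$, and whenever the attacker moves in coordinate $i$, it takes one step toward $v$ in coordinate $i$, unless it is already there.

The robot always agrees with the attacker outside coordinate $i$, so it stays within distance $\ell$.
Let $p$ and $p'$ be the $i$-th coordinates of the attacker and of the robot.
By induction on time,
\[
\dist(p',v)\le\max\{0,\ \dist(p,v)-1\}.
\]
Hence $p'=v$ whenever $v\in\nb{p}$.
As $(i,v)$ varies, this covers the attacker's node and all its neighbors.
\end{proof}

\subsection{The Relay Strategy}

The defender cannot afford a group of robots in every copy.
It must therefore recover the group that is left behind at each switch, although that group is no faster than the attacker.
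The identity $\sigma+\sigma=0$ makes this possible.
When the attacker moves from $y$ to $y+\sigma$, its translate by $\sigma$ moves from $y+\sigma$ to $y$.
Two groups that follow these points can exchange assignments, and each of them gains a step.

\begin{lemma}[Relay]\label{lem:relay}
If $\X$ has $n$ nodes and an $(M,\ell)$-launch, then $\kappa(\X[\sigma])\le M\ell(n+1)$.
\end{lemma}

\begin{proof}
Let $q=\lceil(\ell+1)/2\rceil$, so that $q\le\ell\le2q-1$.
Let $\Sigma=\{\sigma_u:u\in\X\}$.
We form squads of $M$ robots, labeled
\[
S(0,j)\ \text{ for } j=1,3,\dots,2q-1,
\qquad
S(h,j)\ \text{ for } h\in\Sigma \text{ and } j=0,2,\dots,2q-2 .
\]
There are at most $q(n+1)$ squads.
With the attacker on $y=(u,g)$, the defender maintains two invariants.
\begin{enumerate}
\item[(I1)] Every robot of $S(h,j)$ is within distance $j$ of the \emph{reference node} $y+h$.
\item[(I2)] The squad $S(0,2q-1)$ is executing the launch in the copy $\X\times\{g\}$, against the attacker's walk since it last entered that copy.
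\end{enumerate}
Both can be arranged at time $0$.
By (I2), the attacker's node and its neighbors in the same copy are covered.
By (I1), the squad $S(\sigma_u,0)$ stands on the remaining neighbor $y+\sigma_u$.
It remains to restore the invariants after the attacker moves to a node $y'$.

\emph{The attacker stays in its copy.}
The squad $S(0,2q-1)$ continues the launch, which keeps it within distance $\ell\le2q-1$ of $y'$.
Every reference node moves by at most one hop, because translations are automorphisms.
Each robot of the other squads restores (I1) by stepping toward its new reference node, or by waiting if it is already there.

\emph{The attacker switches to $y'=y+\sigma$, where $\sigma=\sigma_u$.}
The squads $S(h,j)$ with $h\notin\{0,\sigma\}$ act as in the first case.
For $h\in\{0,\sigma\}$ and $j\ge1$, each robot of $S(h,j)$ steps toward its \emph{old} reference node, which is
\[
y+h=y'+(h+\sigma).
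\]
It is then within distance $j-1$ of that node, and we relabel the squad $S(h+\sigma,j-1)$.
The remaining squad $S(\sigma,0)$ already stands on $y'$.
It makes the first move of a launch in the new copy, and is relabeled $S(0,2q-1)$.
The labels are thus permuted along the cycle
\[
(0,2q-1)\to(\sigma,2q-2)\to\cdots\to(0,1)\to(\sigma,0)\to(0,2q-1).
\]
Each label again belongs to exactly one squad, and both invariants hold.
\end{proof}

\subsection{Cube-Connected Cycles Example}\label{sec:ccc}

Let $\X$ be a ring on $n\ge3$ nodes, and let the vectors $\sigma_u$ be the standard basis of $\F_2^n$.
Then $\X[\sigma]$ is the cube-connected cycles network~\cite{preparata}, a $3$-regular graph on $N=n2^n$ nodes.
Its diameter is at most $3n$, since one lap of the ring passes every switch.

Here $M=3$ and $\ell=1$.
Three robots escort the attacker on its ring.
For each $v\in\X$, three more travel together on the node $y+\sigma_v$.
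When the attacker switches, the three robots on its new node spread out to become the escort, and the old escort gathers on the node it has left.
The team has $3(n+1)\le3\log_2N$ robots.

\subsection{Expansion of Switch Graphs}

To obtain expanders, we replace the standard basis by the generators of a good linear code, as in~\cite{alw,rvw}.
We include the short spectral estimate.

\begin{lemma}\label{lem:gap}
Let $\X$ have $n$ nodes, with $n$ sufficiently large, and let $m=\lfloor n/10\rfloor$.
The vectors $\sigma_u\in\F_2^m$ can be chosen so that
\[
\gap(\X[\sigma])\ge\min\{\gap(\X)/9,\ 1/4\}.
\]
\end{lemma}

\begin{proof}
Choose the vectors independently and uniformly.
For a nontrivial character $\chi:\F_2^m\to\{\pm1\}$, let $U_\chi=\{u:\chi(\sigma_u)=-1\}$.
Hoeffding's inequality gives $\Pr(|U_\chi|<n/4)\le e^{-n/8}$.
For large $n$ we have $2^me^{-n/8}+n2^{-m}<1$.
So we can fix nonzero vectors with $|U_\chi|\ge n/4$ for every nontrivial $\chi$.
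These vectors span $\F_2^m$.

The functions of the form $f(u)\chi(g)$, for a fixed character $\chi$, form an invariant subspace of the Laplacian of $\X[\sigma]$.
Together these subspaces span all functions.
For trivial $\chi$, the Laplacian acts on $f$ as the Laplacian $L_\X$ of $\X$.
For nontrivial $\chi$, it acts as $L_\X+2P$, where $P$ is the coordinate projection onto $U_\chi$.

In the second case write $f=f_0+f_1$, with $f_0$ constant and $f_1$ of mean zero.
Then
\[
\|f_0\|^2\le4\|Pf_0\|^2\le8\|Pf\|^2+8\|f_1\|^2,
\]
so $\|f\|^2\le8\|Pf\|^2+9\|f_1\|^2$.
On the other hand,
\[
f^\top(L_\X+2P)f\ge2\|Pf\|^2+\gap(\X)\|f_1\|^2 .
\]
Comparing the two inequalities proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) was shown in Section~\ref{sec:ccc}.
For (b) and (c), let $\X$ be the Cartesian product of $k$ copies of a graph $\X_0$ on $n_0$ nodes.
Then $n=n_0^k$ and $\gap(\X)=\gap(\X_0)$.
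Choose $\sigma$ by Lemma~\ref{lem:gap}.
The graph $\X[\sigma]$ has $N=n2^{\lfloor n/10\rfloor}$ nodes, so $n=\Theta(\log N)$ and its diameter is $O(\log N)$.

For (b), let $\X_0$ be a ring.
Then $\gap(\X)=\Theta(n^{-2/k})$, and $\X$ is an abelian Cayley graph of degree $2k$.
Lemmas~\ref{lem:launch} and~\ref{lem:relay} give $\kappa\le(2k+1)(n+1)$.

For (c), let $\X_0$ range over a fixed family of $3$-regular expanders~\cite{hlw}.
The gap of $\X[\sigma]$ is then bounded below by an absolute constant.
Since $\X_0$ has diameter $O(\log n_0)$, the same two lemmas give
\[
\kappa\le kn_0\cdot O(\log n_0)\cdot(n+1)=O(n^{1+1/k}\log n).\qedhere
\]
\end{proof}

\section{Near-Ramanujan Graphs}\label{sec:ramanujan}

The gap in Theorem~\ref{thm:main}(c) is constant but not optimal.
We now show that nearly optimal expansion is compatible with a polylogarithmic CRR.
The robots in this section may start anywhere, a property that we need in Section~\ref{sec:repair}.

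\begin{definition}[Interception]
An $(M,\tau)$-interception is a strategy by which $M$ robots, starting from arbitrary nodes at time $0$, cover $\nb{y_\tau}$ at time $\tau$ against every attacker walk.
\end{definition}

An $(M,\tau)$-interception gives $\kappa\le M\tau$.
Indeed, use $\tau$ teams, let each perform consecutive interceptions that end in one residue class of times modulo $\tau$, and apply Remark~\ref{rem:warm}.

\begin{theorem}\label{thm:ramanujan}
For every integer $\Delta\ge3$ and every $\varepsilon>0$, there is a constant $C$ with the following property.
For every $N_0\ge1$ there is a $\Delta$-regular undirected graph on $N$ nodes, with $N_0\le N\le CN_0$, such that
\begin{enumerate}
\item[(a)] every adjacency eigenvalue other than the largest has absolute value at most $2\sqrt{\Delta-1}+\varepsilon$;
\item[(b)] there is an $(M,\tau)$-interception with $M\tau\le(\log N)^C$, and hence $\kappa\le(\log N)^C$.
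\end{enumerate}
\end{theorem}

\subsection{Interception Through Repeated Shortcuts}

The graphs in question have many symmetries, but we can no longer rely on switches.
Instead, a robot replaces a piece of the attacker's walk by a shorter walk that ends at a translate of the correct node.
When it takes the same shortcut twice, the two errors cancel.

\begin{lemma}\label{lem:intercept}
Let $\G$ be an undirected graph of maximum degree $\Delta$ and diameter $D$.
Suppose that $\F_2^m$ acts freely on its nodes by automorphisms, with $n$ orbits, and that every node is within distance $\ell$ of every orbit.
Put $b=\ell+1$ and $J=n(\Delta+1)^b$.
Then $\G$ has a $(J^3,\tau)$-interception with $\tau=2b(DJ+1)-1$.
\end{lemma}

\begin{proof}
Write the action as $y\mapsto y+h$.
Two walks have the same \emph{type} if one is a translate of the other.
There are at most $J$ types of length $b$, and at most $J^2$ of length $2b$.
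For each such type $\beta$, fix $h_\beta\in\F_2^m$ so that a walk of this type, from $u$ to $v$, satisfies
\begin{equation}\label{eq:shortcut}
\dist(u+h,\ v+h+h_\beta)\le b-1\qquad\text{for all }h\in\F_2^m .
\end{equation}
The assumption on $\ell$ gives such a vector for one walk of the type and for $h=0$.
The other cases follow by translation.

Let $t_1=2DJb$, so that $\tau=t_1+2b-1$.
Divide the attacker's walk up to time $t_1$ into $2DJ$ blocks of length $b$.
We use one robot for each pair $(\beta,\omega)$ of types of lengths $b$ and $2b$.
It acts in three stages.

\emph{Stage I.}
It walks to $y_0+h_\omega$ and waits there until time $2D+b$.

\emph{Stage II.}
It processes the blocks in order.
When it begins a block from $u$ to $v$, it stands on a translate $u+h$.
If the block is one of the first $2D$ blocks of type $\beta$, the robot goes to $v+h+h_\beta$ in exactly $b-1$ steps, using~\eqref{eq:shortcut} and waiting if necessary.
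Otherwise it follows the translated block to $v+h$ in $b$ steps.
It saves at most $2D$ steps in total, so it begins the $i$-th block no earlier than time $ib$.
By then it has observed the whole block.

\emph{Stage III.}
If it has taken exactly $2D$ shortcuts, Stage II ends at time $t_1+b$ on the node
\[
y_{t_1}+h_\omega+2Dh_\beta=y_{t_1}+h_\omega .
\]
Since the action is free, at most one walk of type $\omega$ starts at $y_{t_1}$.
If there is one, the robot walks to its endpoint and waits.
By~\eqref{eq:shortcut} with $h=h_\omega$, it arrives by time $t_1+2b-1=\tau$.
In all other cases the robot stops.

Now fix any attacker walk and any $z\in\nb{y_\tau}$.
Some type $\beta$ occurs in at least $2D$ blocks.
Let $\omega$ be the type of the walk $y_{t_1},\dots,y_\tau,z$, which has length $2b$.
The robot $(\beta,\omega)$ is on $z$ at time $\tau$.
\end{proof}

\subsection{Abelian Lifts}

An $\F_2^m$-lift of a graph $\G_0$ has the nodes $(u,g)$, with $u\in\G_0$ and $g\in\F_2^m$.
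Each edge $uv$ of $\G_0$ carries a label $h_{uv}\in\F_2^m$, and joins $(u,g)$ to $(v,g+h_{uv})$ for every $g$.
We use the following case of~\cite[Theorem 1.1]{jmopt}.

\begin{quote}
For $\Delta\ge3$ and $\varepsilon\in(0,1)$ there is $\delta>0$ such that, for all large $n$ and all $1\le m\le n^\delta$, some $\Delta$-regular graph on $\Theta(n)$ nodes has an $\F_2^m$-lift in which every adjacency eigenvalue other than the largest has absolute value at most $2\sqrt{\Delta-1}+\varepsilon$.
\end{quote}

\begin{proof}[Proof of Theorem~\ref{thm:ramanujan}]
We may assume that $\varepsilon<1$, that $2\sqrt{\Delta-1}+\varepsilon<\Delta$, and, by increasing $C$, that $N_0$ is large.
Put $n=\lceil(\log_2N_0)^{1/\delta}\rceil$.
The base graph in the quoted result has between $c_1n$ and $c_2n$ nodes, for constants $c_1,c_2>0$.
Let $m$ be the least integer with $c_1n2^m\ge N_0$.
Then $1\le m\le\log_2N_0\le n^\delta$, and we obtain a lift that satisfies (a) and has $N_0\le N\le2(c_2/c_1)N_0$.

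The lift is an expander, so its diameter is $O(\log N)$.
The spectrum of the base graph is part of the spectrum of the lift, so the base graph has diameter $O(\log n)$.
Translations of the second coordinate act freely on the lift, with $O(n)$ orbits.
By lifting shortest paths of the base graph, we see that every node is within distance $\ell=O(\log n)$ of every orbit.
In Lemma~\ref{lem:intercept} we therefore have $J=n^{O(1)}=(\log N)^{O(1)}$, which gives (b).
\end{proof}

Compare this with Proposition~\ref{prop:girth}.
Two graphs with the same degree, comparable sizes and almost the same spectral gap can have CRRs $N^{\Omega(1)}$ and $(\log N)^{O(1)}$.

\section{Effect of Added Edges on CRR}\label{sec:repair}

We now turn to Problem~\ref{pb:two}.
Long-range edges let the defender bring in resources quickly, but the attacker may use them too, and any new nodes must also be guarded.
We resolve this by adding a network that is itself defensible.

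Let $\Env$ be a connected undirected graph.
Write $B^\Env_r(v)$ for its balls, and let $V_\Env(r)=\max_v|B^\Env_r(v)|$.

\begin{theorem}[Repair]\label{thm:repair}
There is an absolute constant $C$ with the following property.
Let $\Env$ be a connected undirected graph on $N\ge2$ nodes, and let $L$ be an integer with $C\log N\le L\le N$.
Then $\Env$ is an induced subgraph of an undirected graph $\G$ such that
\begin{enumerate}
\item[(a)] $\G$ has at most $CN/L$ new nodes and edges, each old node gains at most one edge, and each new node has degree at most four;
\item[(b)] $\G$ has diameter at most $5L$;
\item[(c)] $\kappa(\G)\le V_\Env(10L)\,(\log N)^C$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step I: The graph.}
Choose a maximal set of nodes of $\Env$ at pairwise distance greater than $2L$, and call them \emph{portals}.
Every node is within distance $2L$ of a portal.
The balls of radius $L$ about the portals are disjoint and have at least $L$ nodes each, so there are at most $N/L$ portals.

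Apply Theorem~\ref{thm:ramanujan} with $\Delta=3$, $\varepsilon=1/10$, and $N_0$ equal to the number of portals.
This gives a cubic expander $\Ov$ with $O(N/L)$ nodes and an $(M,\tau)$-interception, where $M\tau=(\log N)^{O(1)}$.
If $C$ is large, its diameter is at most $L-2$.
Form $\G$ from $\Env$ and $\Ov$ by joining each portal $p$ to its own node $\hat p$ of $\Ov$.
Claims (a) and (b) follow.

\textbf{Step II: The shadow.}
Fix a node $o\in\Ov$.
For each portal $p$, fix a walk $w_p(0),\dots,w_p(L)$ in $\Ov$ from $\hat p$ to $o$.
Define a map $\pi$ from $\G$ to $\Ov$ as follows.
It is the identity on $\Ov$.
A node of $\Env$ at distance $s\le L$ from a portal $p$, measured in $\Env$, is sent to $w_p(s)$.
All other nodes are sent to $o$.

The map $\pi$ sends adjacent nodes to equal or adjacent nodes.
Hence the \emph{shadow} $\pi(y_t)$ of the attacker follows a walk in $\Ov$.
Moreover, $\nb{y_t}\cap\Ov\subseteq\nb{\pi(y_t)}$.

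\textbf{Step III: Mobile teams.}
Put $V=V_\Env(10L)$.
A mobile team has $MV$ robots, which move in $M$ squads of size $V$ and rest in $\Ov$ when idle.
For each time $s$, an idle team starts an interception of the shadow at time $s-1-\tau$.
At time $s-1$ it has a squad on every node of $\nb{\pi(y_{s-1})}\cap\Ov$.
After a start-up period, which Remark~\ref{rem:warm} lets us ignore, these teams cover $\nb{y_t}\cap\Ov$ at all times.

Unless $y_s=\hat p$ for some portal $p$, the team then becomes idle.
If $y_s=\hat p$, one of its squads was on $\hat p$ at time $s-1$.
That squad steps to $p$ at time $s$.
Its robots then spread along shortest paths of $\Env$, one to each node of $B^\Env_{10L}(p)$, and wait on arrival.

Let $s'$ be the smaller of $s+10L$ and the first time after $s$ at which the attacker is in $\Ov$.
For $s\le t<s'$, the squad covers $B^\Env_{t-s}(p)$.
This ball contains $\nb{y_t}\cap\Env$, because the attacker reaches $p$ one step after the squad, if at all.
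From time $s'$ on, the robots retrace their steps.
The team is idle again by time $s+2(s'-s)$.

\textbf{Step IV: Garrison teams.}
It remains to cover $\nb{y_t}\cap\Env$ when the attacker has been in $\Env$ at all the times $t-10L+1,\dots,t$.
Two teams of $V$ robots take turns in serving the intervals $[5Li,5L(i+1))$.
The team for this interval observes the attacker's node $v$ at time $5L(i-1)$.
If $v\in\Env$, it moves to cover $B^\Env_{10L}(v)$.
By (b) it arrives by time $5Li$, and it stays until time $5L(i+1)$.

For a time $t$ of the remaining kind in this interval, the attacker has walked inside $\Env$ from $v$ for fewer than $10L$ steps.
Hence $\nb{y_t}\cap\Env\subseteq B^\Env_{10L}(v)$, as required.

\textbf{Step V: The number of teams.}
Fix a time $t$.
At most $\tau+2$ busy mobile teams belong to times $s\ge t$.
A team with $s<t$ can be busy only if $y_s\in\Ov$ and
\[
t-s\le2(s'-s)\le20L .
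\]
If $s_1<s_2<t$ are two such times, then $s_2\ge s_1'$, and so $t-s_2\le(t-s_1)/2$.
There are thus at most $1+\log_2(20L)$ such teams.
The total number of robots is $O(MV(\tau+\log L))$, which proves (c).
\end{proof}

Taking $L=\lceil C\log N\rceil$ gives the following.

\begin{corollary}
In a family of connected undirected graphs of polynomial growth, every graph can be given CRR $(\log N)^{O(1)}$ and diameter $O(\log N)$ by adding $O(N/\log N)$ nodes and edges.
This applies to all connected subgraphs of a grid of fixed dimension.
\end{corollary}

The exchange between edges and robots in Theorem~\ref{thm:repair} cannot be improved much in general.
The \emph{comb} consists of a path on $N/2$ nodes with a leaf attached to each.
It has $V_\Env(10L)=O(L)$, so $O(N/L)$ new edges give it CRR $L(\log N)^{O(1)}$.

\begin{proposition}
Every connected undirected graph obtained from the comb on $N$ nodes by adding $E$ edges, and any number of nodes, has $\alpha_\infty=\Omega(N/(E+1))$.
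\end{proposition}

\begin{proof}
Since $\alpha_\infty\ge1$, we may assume that $E+1\le N/100$.
The new edges touch at most $2E$ nodes of the comb.
Hence there are $s=\Omega(N/(E+1))$ consecutive path nodes $p_1,\dots,p_s$ such that neither they nor their leaves $l_1,\dots,l_s$ meet a new edge.

Let $i<j\le s/2$.
A path from $p_i$ to $p_j$ other than the direct one must pass through $p_s$, so it has length at least $s-j\ge j-i$.
Therefore $\dist(l_i,l_j)=j-i+2$.

Let the attacker walk along $p_1,\dots,p_{\lfloor s/2\rfloor}$.
When it is on $p_i$, the defender has a unit on $l_i$.
No part of this unit can be on $l_j$ when the attacker reaches $p_j$, which is $j-i$ steps later.
These $\lfloor s/2\rfloor$ units are thus disjoint parts of the defender's resource.
\end{proof}

\section{Open Problems}

The main remaining question is whether some expander family of bounded degree has CRR $O(\log N)$.
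Lemma~\ref{lem:relay} cannot give this.
If $\X[\sigma]$ is an expander, then so is $\X$, and by Corollary~\ref{cor:log} every launch on $\X$ needs $\Omega(\log n)$ robots.
We also do not know the best exponent of $\log N$ for expanders of a fixed degree, or for near-Ramanujan graphs.

At bounded degree, the least CRR for diameters between logarithmic and polynomial in $N$ is open.
Finally, Theorem~\ref{thm:volume} uses the assumption that every node is a key node.
It would be useful to have a version in which only a designated set of sites must be guarded.

\section{Conclusion}

We studied how the connectivity of a network constrains its critical resource ratio when all nodes must be guarded.
A volume bound valid on every graph shows that logarithmic diameter requires a logarithmic force ratio.
Cubic graphs attain this order, and bounded-degree expanders come within a factor $(\log N)^\varepsilon$ of it.
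The strategies keep robots near translates of the attacker and reuse them by exchanging their assignments.
A sparse overlay that is defended through the same symmetries reduces the CRR of any connected undirected environment of polynomial growth to a polylogarithm of its size.

\end{document}
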